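# A Short Convergence Proof for an Approximate Gauss-Newton Based BFGS Method under a Curvature Bound, with Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS method of Wei, Yuan and Lian for symmetric nonlinear equations is studied for bi-Lipschitz maps with a bounded level set. A short, self-contained proof of global and R-linear convergence is given under the two bounds on the update that the original proof uses. These bounds hold if the Jacobian is positive definite and the shift in the update is bounded. They also hold without any definiteness if the shift is chosen by a two-valued rule. Some restriction of this kind is necessary: with the original choices of the shift, the method can stall on an indefinite linear system in two unknowns. The original superlinear convergence theorem is also shown to be false.

**Key words** BFGS method, symmetric equation, global convergence, linear convergence, counterexample

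## 1 Introduction

Quasi-Newton methods for equations are harder to globalize than those for minimization, because the gradient of the merit function involves the Jacobian. Symmetry removes part of this difficulty. Consider
$$F(x)=0,\qquad x\in R^n, \tag{1.1}$$
where $F:R^n\to R^n$ is continuously differentiable and $F'(x)$ is symmetric. The norm function $\theta(x)=\frac12\|F(x)\|^2$ has gradient $F'(x)F(x)$, which can be approximated by a difference of two values of $F$.

Li and Fukushima [2] built a Gauss-Newton based BFGS method on this fact, and Gu, Li, Qi and Zhou [3] gave it a norm descent line search. Wei, Yuan and Lian [1] combined such a line search with a new update, which contains a shift of the kind used in [4]. Their main results assert that $\liminf\|\nabla\theta(x_k)\|=0$ [1, Theorem 4.1] and that the convergence is superlinear [1, Theorem 5.1].

**Both assertions are false in the generality in which they are stated**, so neither can be proved at literal full strength. We prove the following.

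1. Under Assumption 1 of [1] and the two bounds on the update used in the proof there, $\nabla\theta(x_k)\to0$ and $x_k$ converges R-linearly to the solution (Theorem 4.1).
2. These bounds hold for positive definite Jacobians and bounded shifts. They hold under Assumption 1 alone if the shift is chosen suitably in the interval used in [1] (Corollary 4.1).
3. With a constant shift parameter, or with the rule used in the experiments of [1], global convergence can fail for indefinite Jacobians (Theorem 6.1).
4. Superlinear convergence can fail even for positive definite linear systems (Proposition 5.1).

The proof in [1] quotes the theorem of Byrd and Nocedal [6, Theorem 2.1] to select iterations at which $B_k$ is well behaved. It then separates two cases for the steplengths and takes subsequential limits of points and directions. Our proof needs none of these steps. We show that a single quotient,
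$$\chi_k=\frac{\|d_k\|^2+\|B_kd_k\|^2}{d_k^TB_kd_k}, \tag{1.2}$$
is large whenever the line search returns a short step. We also show that each update multiplies a bounded function of $B_k$ by at least a constant times $\chi_k$. Hence short steps cannot be in a large majority.

The bounded function is not new. It is $e^{-\psi}$, where $\psi(B)=\operatorname{tr}B-\ln\det B$ is the potential of [6], which goes back to the trace and determinant argument of Powell [5]. Deducing a linear rate from a fixed proportion of productive steps is also due to [6]. The closest recent arguments are those of Jin, Jiang and Mokhtari [7] and Ding, Jin, Yang and Zhou [8], who sum the potential directly for convex minimization with exact gradients and a Wolfe line search. Rodomanov [9] treats strongly convex minimization with other line searches, including backtracking. Our addition is the use of (1.2), which handles the inexact gradient and both penalty terms of the present line search in one estimate.

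Section 2 gives the assumptions, the direction and the update, and Section 3 states the algorithm. Section 4 proves global convergence. Sections 5 and 6 contain the counterexamples, on which Section 4 does not depend.

## 2 The direction and the update

We use the assumption of [1]. Its separate bound on $\|F'\|$ is omitted, since it follows from (2.1).

**Assumption 1** (A) The level set $\Omega=\{x\mid\theta(x)\le\theta(x_0)\}$ is bounded.

(B) $F'$ is symmetric on an open convex set $\Omega_1\supset\Omega$.

(C) There are constants $M\ge m>0$ such that
$$m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|,\qquad x,y\in\Omega_1. \tag{2.1}$$

Thus $\Omega$ is compact, and $m\|h\|\le\|F'(x)h\|\le M\|h\|$ on $\Omega_1$. In particular, every stationary point of $\theta$ in $\Omega_1$ solves (1.1).

Write $F_k=F(x_k)$. Given a symmetric positive definite matrix $B_k$ and $\lambda>0$, put
$$q_k(\lambda)=\frac{F(x_k+\lambda F_k)-F_k}{\lambda},\qquad d_k(\lambda)=-B_k^{-1}q_k(\lambda).$$
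Fix $\sigma_1,\sigma_2>0$. A pair $(\lambda,d)$ is *accepted* if
$$\theta(x_k+\lambda d)-\theta(x_k)\le-\sigma_1\|\lambda d\|^2-\sigma_2\|\lambda F_k\|^2. \tag{2.2}$$

**Lemma 2.1** If $x_k\in\Omega$ and $\nabla\theta(x_k)\ne0$, then $(\lambda,d_k(\lambda))$ is accepted for all small $\lambda>0$.

**Proof** As $\lambda\to0$, $q_k(\lambda)\to F'(x_k)F_k=\nabla\theta(x_k)$. After division by $\lambda$, the left side of (2.2) tends to $-\nabla\theta(x_k)^TB_k^{-1}\nabla\theta(x_k)<0$, and the right side tends to $0$. ∎

Let $s_k=x_{k+1}-x_k$ and $\delta_k=F_{k+1}-F_k$. For a *shift* $A_k\ge0$, define
$$w_k=\frac{\delta_k+A_ks_k}{\|s_k\|},\qquad y_k^*=(w_k^Ts_k)\,w_k .$$
The method of [1] applies the BFGS formula to the pair $(s_k,y_k^*)$. Since $y_k^{*T}s_k=(w_k^Ts_k)^2$, the formula is defined exactly when $w_k^Ts_k\neq0$, and it then reads
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+w_kw_k^T. \tag{2.3}$$
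If $w_k^Ts_k=0$, we say that the method *breaks down*. The following property of the BFGS formula is standard.

**Lemma 2.2** If $w_k^Ts_k\ne0$, then $B_{k+1}$ is positive definite and
$$\det B_{k+1}=\frac{(w_k^Ts_k)^2}{s_k^TB_ks_k}\det B_k .$$

**Proof** Put $p=B_k^{1/2}s_k/\|B_k^{1/2}s_k\|$, $z=B_k^{-1/2}w_k$ and $W=I+(z-p)p^T$. Then $WW^T=I-pp^T+zz^T$, so $B_{k+1}=B_k^{1/2}WW^TB_k^{1/2}$. Also $\det W=p^Tz=w_k^Ts_k/(s_k^TB_ks_k)^{1/2}$. ∎

In [1] the shift has the form
$$A_k=\mu_k\,|F_{k+1}^T\delta_k|/\|s_k\|, \tag{2.4}$$
where $\mu_k>0$ is a parameter. (We read the symbol $g_k$ of [1] as $F_k$, in agreement with [1, (4.2)].) Fix $0<m_3<m_4$ and let
$$I_k=\big[\,m_3\|\delta_k\|/\|s_k\|,\ m_4\|\delta_k\|/\|s_k\|\,\big].$$
We consider three rules.

- **(S1)** $\mu_k$ is constant.
- **(S2)** $A_k=|F_{k+1}^T\delta_k|/\|s_k\|$ if this number lies in $I_k$. Otherwise $A_k$ is the left endpoint of $I_k$.
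- **(S3)** $A_k$ is an endpoint of $I_k$ at which $|w_k^Ts_k|$ is largest.

Rule (S2), with $m_3=10^{-13}$ and $m_4=10^{-5}$, is used in [1, Section 6]. Rule (S3) is our modification, and it needs no extra evaluation of $F$. Both rules amount to a choice of $\mu_k>0$ in (2.4) when $F_{k+1}^T\delta_k\neq0$, and otherwise they prescribe $A_k$ directly.

## 3 The statement of the algorithm

**Algorithm 1**

**Step 0** Choose $\rho\in(0,1)$, $x_0\in R^n$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1** If $F_k=0$, stop. Otherwise let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ for which $(\tau,d_k(\tau))$ is accepted. Put $q_k=q_k(\tau_k)$ and $d_k=d_k(\tau_k)$.

**Step 2** If $\tau_k=1$, put $\lambda_k=1$. Otherwise let $\lambda_k$ be the largest $\lambda\in\{\rho,\rho^2,\dots,\tau_k\}$ for which $(\lambda,d_k)$ is accepted.

**Step 3** Put $x_{k+1}=x_k+\lambda_kd_k$, choose $A_k$, and compute $B_{k+1}$ by (2.3). Increase $k$ by one and return to Step 1.

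Steps 1 and 2 are Procedures 1 and 2 of [1]. A pair $(\lambda,0)$ is never accepted when $F_k\neq0$, so $s_k\neq0$. By Lemmas 2.1 and 2.2, under Assumption 1 the algorithm is well defined unless it breaks down. It has two immediate properties.

**(P1)** $\theta(x_k)$ decreases, so $x_k\in\Omega$ and $\|F_k\|\le\|F_0\|$. Summing (2.2) gives $\sum\|s_k\|^2<\infty$.

**(P2)** $\tau_k\le\lambda_k$. If $\lambda_k<\rho$, then $(\lambda_k/\rho,d_k)$ is not accepted.

## 4 Global convergence analysis

The condition on the update is that, for some constants $c_0,c_1>0$ and at every iteration,
$$|w_k^Ts_k|\ge c_0\|s_k\|,\qquad \|w_k\|\le c_1. \tag{4.1}$$
The first inequality says that $y_k^{*T}s_k\ge c_0^2\|s_k\|^2$, and it excludes breakdown. These are the bounds [1, (4.5) and (4.1)] that are needed there to apply the Byrd-Nocedal theorem.

Put $\gamma=c_0^2e^{-c_1^2}$. Since $c_0\le c_1$, we have $\gamma<1$. For a symmetric positive definite $B$ with eigenvalues $b_i$, define
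$$\Phi(B)=\det B\cdot e^{-\operatorname{tr}B}=\prod_i b_ie^{-b_i}\in(0,1).$$
Recall that $B_kd_k=-q_k$. The quotient (1.2) satisfies $\chi_k\ge2$ by the Cauchy-Schwarz inequality.

**Lemma 4.1** If (4.1) holds, then $\Phi(B_{k+1})\ge\gamma\chi_k\Phi(B_k)$.

**Proof** Let $R=d_k^TB_kd_k/\|d_k\|^2$ and $T=\|q_k\|^2/d_k^TB_kd_k$. Then $\chi_k=1/R+T$, and $R\le T$ by the Cauchy-Schwarz inequality. By (2.3), $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-T+c_1^2$. By Lemma 2.2, $\det B_{k+1}\ge(c_0^2/R)\det B_k$. Since $e^T\ge1+T^2$ for $T\geq0$,
$$\frac{\Phi(B_{k+1})}{\Phi(B_k)}\ge\gamma\,\frac{e^T}{R}\ge\gamma\,\frac{1+RT}{R}=\gamma\chi_k.\qquad∎$$

**Lemma 4.2** Let Assumption 1 hold and let Algorithm 1 generate an infinite sequence. For every $L>0$ there are $\bar\lambda>0$ and $k_0$ such that $\chi_k\ge L$ whenever $k\ge k_0$ and $\lambda_k<\bar\lambda$.

**Proof** Put $C=(1+\sigma_1+\sigma_2+M^2)(1+m^{-2})$ and $\omega=1/(CL)$. Since $\Omega$ is compact and $F'$ is continuous, there is $r>0$ such that $x\in\Omega$ and $\|h\|\le r$ imply
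$$x+h\in\Omega_1,\qquad\|F(x+h)-F(x)-F'(x)h\|\le\omega\|h\|. \tag{4.2}$$
Take $\bar\lambda=\min\{\rho,\rho\omega,r/\|F_0\|\}$. By (P1), choose $k_0$ so that $\|s_k\|\le\rho r$ for $k\ge k_0$.

Let $k\ge k_0$ and $\lambda_k<\bar\lambda$, and put $\lambda=\lambda_k/\rho<\omega$. From (4.2) and (2.1) with $h=\tau_kF_k$,
$$\|q_k-F'(x_k)F_k\|\le\omega\|F_k\|,\qquad\|q_k\|\ge m\|F_k\|. \tag{4.3}$$
Let $\Delta=F(x_k+\lambda d_k)-F_k$. Using (4.2) and (2.1) with $h=\lambda d_k$, and then (4.3) and the symmetry of $F'(x_k)$, we get
$$\theta(x_k+\lambda d_k)-\theta(x_k)=F_k^T\Delta+\tfrac12\|\Delta\|^2\le\lambda q_k^Td_k+2\lambda\omega\|F_k\|\|d_k\|+\tfrac12M^2\lambda^2\|d_k\|^2 .$$
By (P2), the pair $(\lambda,d_k)$ violates (2.2). Hence
$$d_k^TB_kd_k=-q_k^Td_k<2\omega\|F_k\|\|d_k\|+\lambda\big[(\sigma_1+\tfrac12M^2)\|d_k\|^2+\sigma_2\|F_k\|^2\big]\le C\omega\big(\|d_k\|^2+\|q_k\|^2\big).$$
Thus $\chi_k>1/(C\omega)=L$. ∎

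**Theorem 4.1** Let Assumption 1 and (4.1) hold. Then (1.1) has a unique solution $x^*$ in $\Omega_1$. Either Algorithm 1 stops at $x^*$, or $\nabla\theta(x_k)\to0$ and $x_k\to x^*$ R-linearly.

**Proof** Uniqueness follows from (2.1), so we may assume that the sequence is infinite. Apply Lemma 4.2 with $L=\gamma^{-2}$, and reduce $\bar\lambda$ if necessary so that $2\sigma_2\bar\lambda^2<1$. Call step $k$ *long* if $\lambda_k\ge\bar\lambda$ and *short* otherwise.

By Lemma 4.1, from index $k_0$ on, a long step multiplies $\Phi$ by at least $\gamma$, and a short step multiplies it by at least $\gamma^{-1}$. If $N_j$ of the $j$ steps starting at $k_0$ are long, then
$$1>\Phi(B_{k_0+j})\ge\gamma^{\,2N_j-j}\,\Phi(B_{k_0}).$$
Therefore $N_j\ge j/2-\text{const}$. By (2.2), each long step multiplies $\theta$ by at most $1-2\sigma_2\bar\lambda^2$, and no step increases $\theta$. Hence
$$\theta(x_k)=O\big((1-2\sigma_2\bar\lambda^2)^{k/2}\big).$$
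Since $\Omega$ is compact, it contains a zero $x^*$ of $F$. Finally, $\|x_k-x^*\|\le\|F_k\|/m$ and $\|\nabla\theta(x_k)\|\le M\|F_k\|$. ∎

**Corollary 4.1** Let Assumption 1 hold. The conclusion of Theorem 4.1 is true in each of the following cases.

(1) $F'$ is positive definite on $\Omega_1$ and $\{A_k\}$ is bounded. This includes (S1), (S2) and (2.4) with any bounded $\{\mu_k\}$.

(2) The shift is chosen by (S3), with no further condition on $F'$.

**Proof** We have $\|w_k\|\le M+A_k$. Moreover, $A_k\le\mu_kM\|F_0\|$ under (2.4), and $A_k\le m_4M$ under (S2) and (S3). It remains to check the first inequality of (4.1).

In case (1), $\delta_k^Ts_k=\int_0^1s_k^TF'(x_k+ts_k)s_k\,dt\ge m\|s_k\|^2$, so $w_k^Ts_k\ge m\|s_k\|$.

In case (2), the values of $w_k^Ts_k$ at the two endpoints of $I_k$ differ by $(m_4-m_3)\|\delta_k\|$. One of them therefore has modulus at least $\frac12(m_4-m_3)m\|s_k\|$. ∎

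**Remarks** (1) Theorem 4.1 contains the conclusions of both Theorems 4.1 and 4.2 of [1], and it adds a rate.

(2) Suppose that (4.1) holds but the lower bound in (2.1) is dropped, so that $F'$ may be singular. Then one still has $\inf_k\|\nabla\theta(x_k)\|=0$. Indeed, suppose that $\|\nabla\theta(x_k)\|\ge\varepsilon>0$ for all $k$. In Lemma 4.2 put $m=\varepsilon/(2\|F_0\|)$ and $\omega=\min\{1/(CL),m\}$. The first inequality of (4.3) then gives $\|q_k\|\ge\varepsilon/2\ge m\|F_k\|$. The rest of the argument yields $F_k\to0$, a contradiction.

## 5 Superlinear convergence analysis

Theorem 5.1 of [1] asserts superlinear convergence under Assumption 1 and Hölder continuity of $F'$ at $x^*$. Every nonsingular symmetric linear map satisfies these hypotheses. Part (1) below refutes the assertion for all parameter values. Part (2) shows that it fails even when the line search would accept every Newton step.

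**Proposition 5.1** (1) For any $\rho,\sigma_1,\sigma_2$ and any shifts $A_k\ge0$, let $F(x)=\sqrt{\sigma_1/2}\;x$ on $R$ and $x_0\ne0$. Then $|x_{k+1}|\ge|x_k|/2$ for all $k$.

(2) Let $\rho\le\frac12$ and $\sigma_2<\frac12$, and let the shift be given by (2.4) with arbitrary $\mu_k$. There are a positive definite linear map $F$ on $R^2$, for which every full Newton step is accepted, and data $x_0\neq0$, $B_0$ such that $\|x_{k+1}\|=\sqrt{1-\rho}\,\|x_k\|$ for all $k$.

**Proof** (1) There is no breakdown, since $\delta_ks_k>0$. By (2.2), $\sigma_1s_k^2\le\theta(x_k)=\sigma_1x_k^2/4$, so $|s_k|\le|x_k|/2$.

(2) Let $a=\sqrt{1-\rho}$, $G=h\operatorname{diag}(1-a,1+a)$ and $F(x)=Gx$. Choose $h$ so large that
$$\frac{\sigma_1}{h^2(1-a)^2}+\sigma_2\le\frac12. \tag{5.1}$$
Then $(1,-G^{-1}F_k)$ is always accepted. Take $B_0=h\rho G$ and $x_0=G^{-1}(\sqrt{1+a},\sqrt{1-a})^T$.

Suppose that $B_k=B_0$ and that $F_k$ is a nonzero multiple of $(\sqrt{1+a},\pm\sqrt{1-a})^T$. Then
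$$F_k^TGF_k=h\rho\|F_k\|^2,\qquad\|GF_k\|^2=h^2\rho\|F_k\|^2,\qquad d_k(\lambda)\equiv d_k=-\frac{F_k}{h\rho}.$$
Hence $\theta(x_k+\lambda d_k)=(1-2\lambda+\lambda^2/\rho)\,\theta(x_k)$. The step $\lambda=1$ is rejected because $\rho\le\frac12$. The step $\lambda=\rho$ is accepted, since (5.1) and $\rho\ge1-a$ give $\sigma_1/h^2+\sigma_2\rho^2\le\rho^2/2\le\rho/2$.

Therefore $x_{k+1}=\operatorname{diag}(a,-a)x_k$ and $F_{k+1}=\operatorname{diag}(a,-a)F_k$. Also $F_{k+1}^T\delta_k=-(F_k-GF_k/h)^TGF_k/h=0$, so $A_k=0$. Finally,
$$y_k^*=\frac{s_k^TGs_k}{\|s_k\|^2}\,Gs_k=h\rho\,Gs_k=B_ks_k,$$
so $B_{k+1}=B_k$. This completes the induction. ∎

**Remark** The orbit in (2) is the classical zigzag of gradient methods [10]. The formula for $y_k^*$ shows the cause of the failure: $y_k^*$ need not approximate $F'(x^*)^2s_k$ to within $o(\|s_k\|)$, although the superlinear analysis in [1] requires this.

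## 6 A counterexample to global convergence

We now show that the first inequality of (4.1) cannot be omitted. In the examples of Dai [11] and Mascarenhas [12] for the standard BFGS method, the objective is nonconvex. Here $\theta$ is a multiple of $\|x\|^2$, and the failure comes from the update.

**Theorem 6.1** Let $\rho\in(0,1)$, $\sigma_1,\sigma_2>0$, $\alpha\in[0,\frac12]$ and $\mu\ge0$ be arbitrary, and let
$$A_k=\big(\alpha\|\delta_k\|+\mu|F_{k+1}^T\delta_k|\big)/\|s_k\|. \tag{6.1}$$
There are a nonsingular symmetric linear map $F$ on $R^2$ and a symmetric positive definite $B_0$ with the following property. For every sufficiently small $r>0$, Algorithm 1 started at $x_0=(r,-r)^T$ never breaks down, and $\|\nabla\theta(x_k)\|\ge\sigma_1r/16$ for all $k$.

Taking $\alpha=0$ gives (S1), and $\alpha=\mu=0$ gives the update without a shift. If $\|F_0\|<m_3\le\frac12$, then (P1) shows that (S2) coincides with (6.1) for $\alpha=m_3$ and $\mu=0$. Thus Theorem 4.1 of [1] fails for each of these choices.

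**Proof** Put $c=\sqrt{\sigma_1}/4$, $\beta=\sqrt{1-\alpha^2}>0.86$, $\nu=\mu c$, and
$$J=\begin{pmatrix}-\alpha&-\beta\\-\beta&\alpha\end{pmatrix},\qquad F(x)=cJx,\qquad B_0=c^2\begin{pmatrix}1&-2\\-2&12\end{pmatrix}.$$
Choose $r$ so that $\nu\|x_0\|\le0.1$. Since $J^2=I$, we have $\theta(x)=\frac12c^2\|x\|^2$ and $q_k=\nabla\theta(x_k)=c^2x_k$.

Let $C_k$ be the adjugate of $B_k/c^2$. Then $p_k=C_kx_k$ is a positive multiple of $-d_k$. Write $x_k=(\xi_k,-\zeta_k)^T$ and $p_k=E_k(1,t_k)^T$. For $x=(\xi,-\zeta)^T$ define
$$f(t,x)=2\beta t-2\alpha t^2-\nu\sqrt{1+t^2}\,(\xi-t\zeta).$$
We prove by induction that $B_k$ is positive definite and
$$\zeta_k\ge r,\qquad0<t_k\le0.1,\qquad E_k\ge7\xi_k>0,\qquad f(t_k,x_k)>0. \tag{6.2}$$
The first inequality implies the theorem. For $k=0$ we have $p_0=r(10,1)^T$ and $f(t_0,x_0)\ge0.172-0.01-0.1>0$, so (6.2) holds.

Assume (6.2) at $k$. We omit the index $k$ and write $+$ for $k+1$.

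*The step.* We have $p^Tx=x^TCx>0$ and $s=-\kappa\,(p^Tx/\|p\|^2)\,p$ for some $\kappa>0$. By (2.2), $\sigma_1\|s\|^2\le-c^2x^Ts$, so $\kappa\le c^2/\sigma_1=1/16$. Since $s$ is a negative multiple of $(1,t)^T$ and $p^Tx_+=(1-\kappa)p^Tx$,
$$\zeta_+>\zeta,\qquad\xi_+<\xi,\qquad\xi_+-t\zeta_+=(1-\kappa)(\xi-t\zeta)>0. \tag{6.3}$$
In particular, $0<t\zeta_+<\xi_+$. Also $\|x_+\|\le\|x_0\|$, so $\nu\xi_+\le0.1$ and $\nu\zeta_+\le0.1$.

*No breakdown.* Put $N=1+t^2$ and $\varepsilon=\nu(\xi_+-t\zeta_+)/\sqrt N$, so that $0\le\varepsilon\le\nu\xi_+$. By (6.1), $A=c(\alpha+\varepsilon)$. Hence
$$w=-\frac{c}{\sqrt N}\,(Q,-P)^T,\qquad P=\beta-(2\alpha+\varepsilon)t\in[0.75,1],\qquad Q=\varepsilon-\beta t.$$
Thus $w^Ts$ is a nonzero multiple of
$$D=tP-Q=2\beta t-2\alpha t^2-\varepsilon N=f(t,x_+).$$
By (6.3), $0<f(t,x)\le D\le2t$. So the update is defined, and $B_+$ is positive definite.

*The next direction.* The adjugate is a linear operation on $2\times2$ matrices, and $\operatorname{adj}(xx^T)x=0$. The first two terms of (2.3), divided by $c^2$, form a matrix with kernel spanned by $p$. This matrix differs from $B/c^2$ by a multiple of $xx^T$. Its adjugate is therefore a multiple of $pp^T$ that maps $x$ to $p$, namely $pp^T/p^Tx$. It follows that
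$$C_+=\frac{pp^T}{p^Tx}+\frac1N\binom PQ\binom PQ^{T},\qquad p_+=(1-\kappa)p+\ell\binom PQ,$$
where
$$\ell=\frac{P\xi_++\beta t\zeta_+-\varepsilon\zeta_+}{N}.$$
Since $0<t\zeta_+<\xi_+$, $\varepsilon\zeta_+\le0.1\,\xi_+$ and $1\le N\le1.01$, we have $0.6\,\xi_+\le\ell\le2\xi_+$. The first component of $p_+$ gives
$$E_+=(1-\kappa)E+\ell P\ge\big(\tfrac{15}{16}\cdot7+0.45\big)\xi_+>7\xi_+>0 .$$
The second component gives $t_+=t-\ell D/E_+$. Hence
$$0<t-t_+\le\tfrac27D\le\tfrac47t,$$
and so $0<t_+<t$. Finally, for $0\le u\le t$ we have $\xi_+-u\zeta_+>0$, and therefore
$$\frac{\partial f}{\partial u}(u,x_+)\le2\beta+\nu\zeta_+\sqrt{1+u^2}<3 .$$
Thus $f(t_+,x_+)\ge D-\frac67D>0$. This proves (6.2) at $k+1$. ∎

**Remark** In this example $\{w_k\}$ is bounded. By Theorem 4.1, the lower bound on $y_k^{*T}s_k$ asserted in [1, Lemma 4.1] must therefore fail. Its proof in [1] treats $F'(x_k+ts_k)s_k-F'(x_k+t\delta_k)\delta_k$ as $o(\|s_k\|)$, whereas for $F(x)=Gx$ this vector is $(G-G^2)s_k$. With rule (S3), Corollary 4.1 gives convergence on the same example.
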